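# Agnostic Tomography of Rank-$k$ Product States Takes Exactly $k$ Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Arulandu, Diakonikolas, Kane and Li showed that pure product states of $n$ qubits can be learned semi-agnostically with one round of measurements, and mixed product states of qubits with two. We ask how this sequence continues, and whether joint measurements on several copies can shorten it. For products of qudit states of any fixed rank $k$, we answer both questions exactly.

- **Single-copy measurements need exactly $k$ rounds.** With $k$ rounds of single-qudit measurements, we achieve trace distance error $O(\mathrm{opt}\log(1/\mathrm{opt}))+\varepsilon$ in polynomial time, for any fixed local dimension. With $k-1$ rounds of arbitrary single-copy measurements, even error $0.99$ requires $\exp(n^{\Omega(1)})$ copies, and this holds when $\mathrm{opt}\le n^{-\Omega(1)}$.
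- **Joint measurements save exactly one round.** For $k\ge2$, measurements on two copies achieve the same error in $k-1$ rounds. With $k-2$ rounds, the lower bound persists for measurements on $n^{\Omega(1)}$ copies at a time.

The lower bounds are information-theoretic. They come from a contamination that cancels, for each round, all usable information about the smaller eigenvalues and their eigenvectors.

## 1 Introduction

**Background and Motivation.** An exact product state $\pi_1\otimes\cdots\otimes\pi_n$ can be learned efficiently without adaptivity, by estimating its marginals. Suppose instead that the input is only within trace distance $\mathrm{opt}$ of a product state. The errors in the marginals can then accumulate over the sites. The goal of semi-agnostic tomography is an error that depends on $\mathrm{opt}$ but not on $n$.

Arulandu, Diakonikolas, Kane and Li [ADKL25] achieved this for qubits by a reduction to robust statistics. Their learner for pure product states is non-adaptive. Their learner for mixed product states first finds a basis for each qubit and then measures in that basis. They prove that this second round is necessary for single-qubit projective measurements.

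One reading of these results is that mixed states need a round for the eigenvectors and a round for the eigenvalues, so that two rounds should suffice in every local dimension. Another is that each nonzero eigenvalue costs a round. Qubits cannot distinguish the two readings. Moreover, joint measurements on several copies can estimate a spectrum without knowing the eigenbasis, so they might remove the need for adaptivity altogether. We therefore ask:

> *What determines the number of rounds needed for agnostic tomography of product states, and how many of them can joint measurements replace?*

**Summary of Contributions.** The number of rounds equals the local rank. Joint measurements replace one round, whether they act on two copies or on a small polynomial number of copies. Agnostic tomography of product states thus has an infinite hierarchy of adaptivity, with a stretched-exponential gap in copy complexity at every level.

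### 1.1 Our Results

**Formal Setup.** Let $d\ge2$ and $1\le k\le d$. Write $\mathcal M_k$ for the set of product states on $(\mathbb C^d)^{\otimes n}$ whose factors have rank at most $k$. In particular, $\mathcal M_d$ contains all product mixed states.

**Definition 1.1 (Semi-Agnostic Tomography).** For an arbitrary state $\rho$, let $\mathrm{opt}=\min_{\pi\in\mathcal M_k}d_{\rm tr}(\rho,\pi)$. For fixed $k$ and $d$, a *semi-agnostic learner* uses $\mathrm{poly}(n,1/\varepsilon)$ copies of $\rho$. With probability at least $2/3$, it outputs a description of a state $\hat\rho$ with $d_{\rm tr}(\hat\rho,\rho)\le f(\mathrm{opt})+\varepsilon$. Here $f$ is nondecreasing and independent of $n$, and $f(x)\to0$ as $x\to0$.

**Definition 1.2 (Rounds).** In each round, a *$t$-copy algorithm* chooses a list of POVMs, each acting on at most $t$ fresh copies of $\rho$, and then receives all their outcomes. The list may depend on private randomness and on the outcomes of earlier rounds. One-round algorithms are the non-adaptive ones.

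**Theorem 1.3 (Exact Round Complexity).** *Fix $k\le d$. The least number of rounds of a $t$-copy semi-agnostic learner for $\mathcal M_k$ is*
$$
\begin{cases}k&\text{if }t=1,\\ \max\{1,k-1\}&\text{if }2\le t\le n^{4^{-k}/2}.\end{cases}
$$

Some bound on $t$ is necessary, since one POVM on polynomially many copies can simulate an entire adaptive learner. Theorem 1.3 follows directly from the next two theorems.

#### 1.1.1 Efficient Algorithms

**Theorem 1.4 (Semi-Agnostic Learners for Qudits).** *Let $E=\mathrm{opt}\cdot\ln(e/\mathrm{opt})$. The following guarantees can be achieved with probability $1-\delta$, using $\mathrm{poly}(n,d,1/\varepsilon,\log(1/\delta))$ copies and time, without knowing $\mathrm{opt}$.*

1. *With $k$ rounds of single-copy, single-qudit measurements, one can find $\hat\pi\in\mathcal M_k$ with $d_{\rm tr}(\hat\pi,\rho)\le d^{O(1)}E+\varepsilon$.*
2. *For $k\ge2$, the same holds with $k-1$ rounds, if the first round may jointly measure corresponding qudits of two copies.*
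3. *For any $1\le r\le n$, with $r$ rounds of single-copy, single-qudit measurements, one can find a product state $\hat\pi$ with $d_{\rm tr}(\hat\pi,\rho)\le d^{O(1)}n^{2^{-r}}E+\varepsilon$.*

**Discussion.** Part 1 extends the mixed-state guarantee of [ADKL25] from qubits to every local dimension. For qubits, part 2 gives a fully non-adaptive learner with that guarantee. Part 3 bounds the cost of having too few rounds.

#### 1.1.2 Lower Bounds

**Theorem 1.5 (Round Lower Bound).** *There is a universal constant $C$ with the following property. Let $r\ge1$ and $h=\lfloor n^{4^{-r}/12}\rfloor$, and assume $h\ge C^r\ln n$ and $n\geq 3$. Suppose that either*

- *(a) $t=1$ and $k\ge r+1$, or*
- *(b) $t\le\sqrt h$ and $k\ge r+2$.*

*Then for every $r$-round $t$-copy algorithm using at most $2^{h/4}$ copies, there is a state $\rho$ with $\mathrm{opt}\le1/h$ on which its output satisfies*
$$
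\Pr\big[d_{\rm tr}(\hat\rho,\rho)\ge1-2/h\big]\ge1-2^{-h/5}.
$$

**Discussion.** The POVMs may be entangled across all sites, the running time is unrestricted, and $\hat\rho$ need not be a product state. The hard inputs are diagonal in a hidden product basis and have the form $(1-\epsilon)\pi+\epsilon\sigma$ with $\pi\in\mathcal M_k$. The lowest level of the hierarchy, $k=d=2$ and $r=1$, proves the conjecture of [ADKL25] that efficient single-copy learners must be adaptive.

For large $n$, the hypothesis on $h$ holds for all $r\le\frac13\log_2\log_2n$. Hence, for $d\le\mathrm{polylog}(n)$, the number of rounds needed for the guarantee of Theorem 1.4(1), allowing any product state as output, is $\Theta(\min\{k,\log\log n\})$.

### 1.2 Our Techniques

#### 1.2.1 One Eigenvector per Round: Proof of Theorem 1.4

As in [ADKL25], we measure all sites and apply a classical robust learner to the outcomes. This estimates the compression of $\pi_i$ to a chosen subspace $V_i$ with error $\alpha_i+\beta_i\sqrt{\|\pi_i|_{V_i}\|}$, where $\alpha$ is small in $\ell_1$ and $\beta$ is small in $\ell_2$. That accuracy is right for the largest eigenvalue in $V_i$, but can be too coarse for the others. We therefore keep only the top eigenvector and recurse on its orthogonal complement.

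With two copies, we can also estimate $\pi_i\otimes\pi_i$ on the antisymmetric subspace. Its norm there is at most the second eigenvalue of $\pi_i$. This supplies the second round's data before the first eigenvector is known.

#### 1.2.2 Hiding the Deeper Eigenvectors: Proof of Theorem 1.5

The lower bound of [ADKL25] combines random local bases with moment matching, and we use both ideas. Their construction hides one scalar from product measurements. For a hierarchy, we must hide the entire remaining instance from arbitrary measurements, since anything that leaks could guide the next round. This takes three steps.

First, we perturb each site by $s\xi_iD_i$, where $s$ is a common parameter and the $\xi_i$ are independent signs. The signs eliminate cross terms between sites, and a negative moment bound for a Haar vector controls the remaining terms. As a result, the outcome distribution of *every* POVM chosen without knowing the Haar vectors is close to a low-degree polynomial in $s$.

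Second, we place the target at $s=1$, where half the sites carry no masking noise. Chebyshev extrapolation expresses the outcome distribution at $s=1$ through values of $s$ at which every site is noisy. At those values, the remaining instance changes the state only by a small relative amount, outside a negligible event. A small contamination can therefore subtract its contribution while remaining positive semidefinite. We nest this cancellation $r$ times.

Third, to handle joint measurements, we add a known level that carries most of the weight at each site. The other copies in a joint measurement then expose only a few sites, too few to matter. This costs one unit of rank, matching the one round saved by the algorithm.

### 1.3 Discussion and Open Problems

The number of rounds is determined exactly, but two quantitative gaps remain. For single-copy algorithms with $r<k$ rounds, our bounds place the best approximation ratio between $n^{\Omega(4^{-r})}$ and $n^{2^{-r}}$, up to factors in $d$ and $\log(1/\mathrm{opt})$. We do not know the correct exponent. We also do not know whether the factor $d^{O(1)}$ in Theorem 1.4 can be removed with the same measurements.

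### 1.4 Related Work

**Agnostic Tomography.** The problem originates in [GIKL24]. Learners for pure product states in fidelity appear in [BBK+25] and, for qudits, in [BHN26]. The closest work to ours is [ADKL25]. We use its classical robust learner, which improves on [DKK+16], as a black box.

**Adaptivity.** Exponential gaps between adaptive and non-adaptive algorithms are known for two-copy shadow tomography [CGZ24], and against arbitrary single-copy POVMs for a parameter estimation problem with a hidden label [GQZ+26]. These results concern the first level of adaptivity. Chen, Gong, Ye and Zhang [CGYZ26] give a tradeoff between rounds and copies for Gaussian measurements of bosonic states, with gaps polynomial in the energy. Tebyanian and Sun [TS26] prove a hierarchy for feed-forward between single-qubit measurements *within one copy*. Such feed-forward is free in our model. Other hierarchies concern the number of jointly measured copies [NTGK25] and classical property testing [CG17].

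**Tools.** Refining small eigenspaces in later rounds is familiar from adaptive tomography in infidelity [CHL+23, FO24]. Our two-copy step refines the swap test. Random sign perturbations [Pan08] and moment matching [DKS17] are standard lower bound methods. For distances between products, see also [AKVZ26, HMNW26].

### 1.5 Organization

Section 2 collects the distance estimates we need. Section 3 proves Theorem 1.4. Section 4 proves Theorem 1.5 and does not use Section 3.

## 2 Preliminaries

**Notation.** For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ are the operator, Frobenius and trace norms, and $d_{\rm tr}(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$. We write $A=A_+-A_-$ for the positive and negative parts of a Hermitian matrix, and $A|_V$ for its compression to $V$. For a set of sites $S$, let $A_S=\bigotimes_{i\in S}A_i$.

For a POVM $M=\{M_o\}$, put $M(A)=(\operatorname{tr}M_oA)_o$, so that $\|M(A)\|_1\le\|A\|_1$. We write sums over outcomes, which become integrals for continuous POVMs. Finally, $\mathrm{Ber}(q)$ is the product distribution on $\{0,1\}^n$ with mean $q$.

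**Robust Statistics.** Our algorithms use the following theorem, with its confidence amplified in the standard way.

**Fact 2.1** ([ADKL25]). *Given samples from a distribution within an unknown total variation distance $\tau$ of an unknown $\mathrm{Ber}(q)$, one can compute $\hat q$ such that, with probability $1-\delta$,*
$$d_{\rm TV}(\mathrm{Ber}(q),\mathrm{Ber}(\hat q))\le O(\tau\ln(e/\tau))+\varepsilon.$$
*The sample size and running time are $\mathrm{poly}(n,1/\varepsilon,\log(1/\delta))$.*

We need a coordinatewise form of this guarantee. It is essentially the tightness of the total variation bound in [ADKL25] (see also [AKVZ26]), and we include a proof.

**Lemma 2.2.** *If $\tau:=30\,d_{\rm TV}(\mathrm{Ber}(q),\mathrm{Ber}(\hat q))\le1$, then $|\hat q_i-q_i|\le\alpha_i+\beta_i\sqrt{q_i}$ for nonnegative vectors with $\|\alpha\|_1,\|\beta\|_2\le\tau$.*

*Proof.* Put $\Delta_i=\hat q_i-q_i$ and $v_i=q_i(1-q_i)$. Assume $\tau>0$ and discard the coordinates with $\Delta_i=0$. Let
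$$y_i=\operatorname{sign}(\Delta_i)\min\{1,|\Delta_i|/(\tau v_i)\},\qquad H=\sum_iy_i\Delta_i .$$
If $H\le\tau$, take $(\alpha_i,\beta_i)=(|\Delta_i|,0)$ when $|y_i|=1$, and $(0,|\Delta_i|/\sqrt{v_i})$ otherwise. Then $\|\alpha\|_1\le H$ and $\|\beta\|_2^2\le\tau H$, as required.

Suppose $H>\tau$, and let $x=\tau y/(10H)$. Then $|x_i|\le0.1$, the nonnegative numbers $x_i\Delta_i$ sum to $0.1\tau$, and $\sum_iv_ix_i^2\le0.01$. Let $\phi(q)=\mathbb E_{X\sim\mathrm{Ber}(q)}e^{\mathrm i\langle x,X\rangle}$. We have $|\phi(q)|\ge\mathbb E\cos\langle x,X-q\rangle\ge0.995$, and
$$
\frac{\phi(\hat q)}{\phi(q)}=\prod_i(1+\Delta_iz_i),\qquad z_i=\frac{e^{\mathrm ix_i}-1}{1+q_i(e^{\mathrm ix_i}-1)} .
$$
Here $|z_i-\mathrm ix_i|\le x_i^2/2+x_i^2/0.9\le0.17|x_i|$. Thus $|\sum_i\Delta_iz_i|\ge0.083\tau$ and $\sum_i|\Delta_iz_i|\le0.117\tau$. The terms of degree at least two in the product total at most $(0.117\tau)^2\le0.014\tau$ in absolute value. Hence $|\phi(\hat q)-\phi(q)|\ge0.995\cdot0.069\tau>\tau/15$. This is impossible, since $\tau/15$ is twice the total variation distance. ∎

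**Product States.** The next lemma turns local errors into a bound on trace distance. We interpret $\Lambda/\operatorname{tr}\Lambda$ as a fixed pure state if $\Lambda=0$.

**Lemma 2.3.** *Let $\pi_i$ be states and $\Lambda_i\succeq0$. Suppose that square matrices $X_i,Y_i$ satisfy*
$$\|X_iX_i^\dagger-\pi_i\|_1\le f_i,\qquad\|Y_iY_i^\dagger-\Lambda_i\|_1\le f_i,\qquad\|X_i-Y_i\|_F\le g_i .$$
*Then $d_{\rm tr}\big(\bigotimes_i\pi_i,\bigotimes_i\Lambda_i/\operatorname{tr}\Lambda_i\big)\le10(\|f\|_1+\|g\|_2)$.*

*Proof.* We may assume $\|f\|_1+\|g\|_2\le0.1$. Then $\|X_i\|_F^2\ge0.9$ and $\|Y_i\|_F^2\ge0.7$. For nonzero $A,B\succeq0$, the normalized states are at trace distance at most $\|A-B\|_1/\operatorname{tr}A$. So replacing all factors by the normalizations of $X_iX_i^\dagger$ and $Y_iY_i^\dagger$ costs at most $3\|f\|_1$.

Viewed as vectors, $X_i/\|X_i\|_F$ and $Y_i/\|Y_i\|_F$ purify these factors. Their squared overlap is at least $1-g_i^2/\|X_i\|_F^2$. The products of the purifications are therefore at trace distance at most $\|g\|_2/\sqrt{0.9}$. ∎

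## 3 A $k$-Round Reduction to Robust Estimation

### 3.1 Setup

Fix a closest state $\pi=\bigotimes_i\pi_i\in\mathcal M_k$, and let $\eta=E+\varepsilon$. We prove $d_{\rm tr}(\hat\pi,\pi)\le d^{O(1)}\eta$, with an extra factor $n^{2^{-r}}$ in part 3. The triangle inequality and a rescaling of $\varepsilon$ then give Theorem 1.4. We may assume $\eta\le d^{-C_0}$ for a large constant $C_0$, since otherwise the bound is trivial. By a union bound, we also assume that all calls to Fact 2.1 succeed.

Call a nonnegative vector indexed by the sites *$\ell_p$-small* if its $\ell_p$ norm is at most $d^{O(1)}\eta$. An $\ell_1$-small vector is $\ell_2$-small, and the entrywise square of an $\ell_2$-small vector is $\ell_1$-small.

**Lemma 3.1.** *Let $\sigma_i=\pi_i$ for all $i$, or let $\sigma_i=\pi_i\otimes\pi_i$ for all $i$. At each site, fix an orthonormal family $e_1,\dots,e_m$ spanning a subspace $V_i$. One round of sitewise measurements, on one or two copies respectively, gives Hermitian $m\times m$ matrices $\hat\sigma_i$ with*
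$$
|(\hat\sigma_i-\sigma_i)_{ab}|\le\alpha_i+\beta_i\sqrt{(\sigma_i)_{aa}+(\sigma_i)_{bb}}\,,\tag{1}
$$
$$
\big\|(\hat\sigma_i)_+-\sigma_i|_{V_i}\big\|\le\alpha_i+\beta_i\sqrt{\|\sigma_i|_{V_i}\|}\,,\tag{2}
$$
*where $\alpha$ is $\ell_1$-small and $\beta$ is $\ell_2$-small.*

*Proof.* Use $m^2$ settings, indexed by the vectors $v=e_a$, $(e_a+e_b)/\sqrt2$ and $(e_a+\mathrm ie_b)/\sqrt2$ for $a<b$. In each setting, every site measures the projector onto its own vector $v$. On $\bigotimes_i\sigma_i$, the outcome has law $\mathrm{Ber}(q)$ with $q_i=v^\dagger\sigma_iv$. On $\rho$ or $\rho^{\otimes2}$, its law is within $2\,\mathrm{opt}$ of this one. Apply Fact 2.1 and Lemma 2.2 to each setting, and add the error vectors.

Each entry $(\sigma_i)_{ab}$ is a linear combination, with bounded coefficients, of at most four of these probabilities. Each of them is at most $(\sigma_i)_{aa}+(\sigma_i)_{bb}$, which proves (1). Passing to the operator norm costs a factor $O(m)$, and taking the positive part at most doubles the error. Since $m\le d^2$, enlarging $\alpha$ and $\beta$ gives (2). ∎

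For the rest of this section, calculations at a single site omit the index $i$.

### 3.2 Proof of Theorem 1.4(1)

**Algorithm 1.** At every site, set $V_1=\mathbb C^d$. For $j=1,\dots,k$:

1. Use Lemma 3.1 to obtain an estimate $S_j\succeq0$ of $\pi|_{V_j}$, simultaneously at all sites.
2. Let $\lambda_j=\|S_j\|$, and let $e_j\in V_j$ be a corresponding unit eigenvector.
3. Set $V_{j+1}=V_j\cap e_j^\perp$.

Output the product over the sites of $\Lambda/\operatorname{tr}\Lambda$, where $\Lambda=\sum_{j\le k}\lambda_je_je_j^\dagger$.

Write $m_j=\|\pi|_{V_j}\|$ and $\Delta_j=\|S_j-\pi|_{V_j}\|$. Part 1 follows from (2), with the error vectors summed over rounds, and the next lemma.

**Lemma 3.2.** *Suppose that $\Delta_j\le\alpha+\beta\sqrt{m_j}$ at every site and for every $j\le k$, where $\alpha$ is $\ell_1$-small and $\beta$ is $\ell_2$-small. Then the output is within $d^{O(1)}\eta$ of $\bigotimes_i\pi_i$.*

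*Proof.* We have $m_j\le\lambda_j+\Delta_j$ and $\beta\sqrt{\Delta_j}\le(\beta^2+\Delta_j)/2$. Therefore
$$\Delta_j\le a+b\sqrt{\lambda_j},\qquad\text{where }a=2\alpha+\beta^2,\quad b=2\beta.\tag{3}$$
Let $P_j$ project onto $V_j$, and put $w_j=(P_{j+1}+\frac12e_je_j^\dagger)(\pi|_{V_j}-S_j)e_j$. Then $\|w_j\|\le\Delta_j$. Telescoping $P_j\pi P_j-P_{j+1}\pi P_{j+1}$ gives
$$
\pi=\Lambda+\sum_{j\le k}(w_je_j^\dagger+e_jw_j^\dagger)+P_{k+1}\pi P_{k+1}.\tag{4}
$$

The last term vanishes if $k=d$. Otherwise, let $e_{k+1}$ be a top unit eigenvector of $\pi|_{V_{k+1}}$. Since $\operatorname{rank}\pi\le k$, some unit vector $v=\sum_{j\le k+1}v_je_j$ lies in the kernel of $\pi$. By (4),
$$0\ge\sum_{j\le k}\big(\lambda_j|v_j|^2-2\Delta_j|v_j|\big)+m_{k+1}|v_{k+1}|^2 .$$
For $j\le k$, (3) gives both $2\Delta_j|v_j|\le2(a+b^2)+\lambda_j|v_j|^2/2$ and $m_{k+1}\le m_j\le2\lambda_j+a+b^2$. Substituting these bounds yields
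$$m_{k+1}\le(8k+1)(a+b^2).$$

By (3), we can write $w_j=w_j'+\sqrt{\lambda_j}\,w''_j$ with $\|w_j'\|\le a$ and $\|w''_j\|\le b$. Put $G=\sum_jw''_je_j^\dagger$, $Y=\sqrt\Lambda$ and $X=Y+G$. Then $\|X-Y\|_F\le\sqrt k\,b$, and (4) gives
$$\|XX^\dagger-\pi\|_1\le2ka+kb^2+d(8k+1)(a+b^2).$$
Across the sites, the first bound is $\ell_2$-small and the second is $\ell_1$-small. Lemma 2.3 completes the proof. ∎

### 3.3 Saving a Round: Proof of Theorem 1.4(2)

Let $W$ be the compression of $\pi\otimes\pi$ to the antisymmetric subspace. In the first round, use Lemma 3.1 to obtain both $S_1$ and an estimate $\hat W\succeq0$ of $W$. Compute $\lambda_1,e_1,V_2$ as in Algorithm 1. We show how to compute $S_2$ without further measurements.

The norm $\|W\|$ is the product of the two largest eigenvalues of $\pi$. Since $V_2$ has codimension one, the min-max principle gives $\|W\|\le m_2$. Hence $\|\hat W-W\|\le\alpha+\beta\sqrt{m_2}$.

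Define an isometry on $V_2$ by $Jv=(e_1\otimes v-v\otimes e_1)/\sqrt2$. Expanding,
$$J^\dagger WJ=c\,\pi|_{V_2}-zz^\dagger,\qquad c=e_1^\dagger\pi e_1,\quad z=P_2\pi e_1 .$$
Here $\|z\|\le\Delta_1$ and $|c-\lambda_1|\le\Delta_1$. Also $\lambda_1\ge1/d-\Delta_1$, so $\hat c=\max\{\lambda_1,1/d\}$ satisfies $|c-\hat c|\le2\Delta_1$. Set $S_2=J^\dagger\hat WJ/\hat c$. Using $m_2\le1$, we obtain
$$\Delta_2\le d\,(\alpha+\Delta_1^2)+d\,(\beta+2\Delta_1)\sqrt{m_2}.$$
By (2), the vector of errors $\Delta_1$ is $\ell_2$-small. Thus $S_2$ meets the hypothesis of Lemma 3.2. Continuing Algorithm 1 from $j=3$ uses $k-1$ rounds in total. ∎

### 3.4 Fewer Rounds: Proof of Theorem 1.4(3)

Start with any basis at each site. In every round, apply Lemma 3.1 to the whole current basis, and then switch to an eigenbasis of the estimate $\hat\sigma$. After round $r$, output the product of the normalized matrices $\hat\sigma_+$.

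Let $D$ be the diagonal part of $\pi$ in the current basis. We maintain numbers $\gamma\ge0$, one per site, such that
$$D\preceq4(\pi+\gamma I).\tag{5}$$
Initially $\gamma=1$.

By (1), we have $\hat\sigma-\pi=B+H\sqrt D+\sqrt DH$, where $B$ and $H$ are Hermitian with entries bounded by $\alpha$ and $\beta$. By (5), $\sqrt D=K(\sqrt\pi+\sqrt\gamma I)$ for some $K$ with $\|K\|\le2$. Put $G=HK$ and $Y=\sqrt\pi+G$. Then $\|G\|_F\le2d\beta$ and
$$\hat\sigma=YY^\dagger+B',\qquad B'=B+\sqrt\gamma\,(G+G^\dagger)-GG^\dagger .$$
Let $f=\|B'\|_1+\|G\|_F^2$, so that $f\le d^{O(1)}(\alpha+\beta^2+\beta\sqrt\gamma)$. Summing over sites and applying Cauchy–Schwarz gives
$$2\|f\|_1\le\bar\eta\,\max\{1,\|\gamma\|_1\}^{1/2},\tag{6}$$
where $\bar\eta=d^{O(1)}\eta\le1$ does not depend on the round.

The inequality $(P+Q)(P+Q)^\dagger\preceq2PP^\dagger+2QQ^\dagger$ gives $\pi\preceq2\hat\sigma+2fI$ and $\hat\sigma\preceq2\pi+2fI$. The diagonal part of $\pi$ in an eigenbasis of $\hat\sigma$ is therefore at most $2\hat\sigma+2fI\preceq4\pi+6fI$. So (5) holds in the next round with $\gamma=2f$.

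By (6) and induction, $2\|f\|_1\le\bar\eta\,n^{2^{-j}}$ in round $j$. Finally, $\operatorname{tr}\hat\sigma_-\le\|B'\|_1$, so $\|\hat\sigma_+-YY^\dagger\|_1\le2f$. Apply Lemma 2.3 in round $r$ with $X=\sqrt\pi$. ∎

## 4 Round Lower Bound for Arbitrary Measurements

We now prove Theorem 1.5. Inequalities that require $h$ to be large in terms of $r$ or $\ln n$ follow from $h\ge C^r\ln n$ with $C$ sufficiently large.

### 4.1 Outcome Distributions Are Nearly Low-Degree

**Lemma 4.1.** *Let $(A_i,D_i)$, for $i\in[n]$, be independent random pairs, each consisting of a state and a Hermitian matrix. Let $\xi_i$ be independent uniform signs, independent of the pairs. Suppose there are fixed states $R_i$ and constants $c,\kappa,\Gamma>0$, with $n\kappa^2\Gamma\le1$, such that:*

1. *$A_i\succeq cR_i$ and $-\kappa R_i\preceq D_i\preceq\kappa R_i$;*
2. *$\mathbb E[1/\operatorname{tr}(FA_i)]\le\Gamma/\operatorname{tr}(FR_i)$ for every fixed $F\succeq0$ with $\operatorname{tr}(FR_i)>0$.*

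*Write $\bigotimes_i(A_i+s\xi_iD_i)=\sum_\ell s^\ell C_\ell$. Then every fixed POVM $M$ satisfies*
$$\mathbb E\|M(C_\ell)\|_1\le1/\sqrt{\ell!}\,.$$

*Proof.* Fix a set $S$ of $\ell$ sites and an operator $F\succeq0$ on them. Put $D_i^\pm=(\kappa R_i\pm D_i)/2\succeq0$. Expanding $D_i=D_i^+-D_i^-$ and $\kappa R_i=D_i^++D_i^-$ shows that
$$|\operatorname{tr}(FD_S)|\le\kappa^\ell\operatorname{tr}(FR_S).$$
Since $A_S\succeq c^\ell R_S$, any fraction below with a vanishing denominator has a vanishing numerator. We read such fractions as zero.

Contracting $F$ against states on all sites but one leaves a positive semidefinite operator on the remaining site. When $\operatorname{tr}(FR_S)>0$, we can therefore apply hypothesis 2 one site at a time, obtaining $\mathbb E[1/\operatorname{tr}(FA_S)]\le\Gamma^\ell/\operatorname{tr}(FR_S)$. In all cases,
$$\mathbb E\,\frac{(\operatorname{tr}FD_S)^2}{\operatorname{tr}FA_S}\le(\kappa^2\Gamma)^\ell\operatorname{tr}(FR_S).\tag{7}$$

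Now $C_\ell=\sum_{|S|=\ell}\big(\prod_{i\in S}\xi_i\big)D_S\otimes A_{S^c}$. By Cauchy–Schwarz and the orthogonality of the sign products,
$$
\mathbb E\|M(C_\ell)\|_1^2\le\sum_o\mathbb E\,\frac{(\operatorname{tr}M_oC_\ell)^2}{\operatorname{tr}M_oA_{[n]}}
=\sum_{|S|=\ell}\sum_o\mathbb E\,\frac{\big(\operatorname{tr}M_o(D_S\otimes A_{S^c})\big)^2}{\operatorname{tr}M_oA_{[n]}} .
$$
Condition on $A_{S^c}$ and apply (7). Each summand is at most $(\kappa^2\Gamma)^\ell\,\mathbb E\operatorname{tr}M_o(R_S\otimes A_{S^c})$. These traces sum to one over $o$, so the total is at most $\binom n\ell(\kappa^2\Gamma)^\ell\le1/\ell!$. ∎

### 4.2 A Nested Family of Product States

**Parameters.** Let $a_j=8\cdot4^{r+1-j}-6$, and define
$$p_j=h^{a_j}/n\quad(1\le j\le r+1),\qquad\theta_j=h^{a_j/2-1}/n\quad(1\le j\le r).$$
In case (a) of the theorem, replace $p_1$ by $1$. Since $n\ge h^{12\cdot4^r}$, in both cases we have $p_1\le1$ and
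$$
np_{r+1}=h^2,\qquad n\theta_j=h^8(np_{j+1})^2,\qquad np_j\ge h^2(n\theta_j)^2,\qquad2(t-1)p_1n\theta_j\le1.\tag{8}
$$
In particular, $1/n\le p_{j+1}\le\theta_j\le p_j/h^2$.

**Hidden Data.** Independently at each site, draw:

- a Haar-random orthonormal basis $u_1,\dots,u_{r+1}$ of $\mathbb C^{r+1}$;
- independent uniform signs $\xi_1,\dots,\xi_r$;
- an independent uniform bit $\zeta\in\{0,1\}$.

Let $U_j=u_ju_j^\dagger$, and let $R_j$ be the maximally mixed state on $\operatorname{span}(u_j,\dots,u_{r+1})$. Let $\mathcal F_j$ denote the data $u_1,\dots,u_j,\xi_1,\dots,\xi_j$ at all sites. Note that $\mathcal F_j$ determines $R_{j+1}$. In case (b), let $\Omega$ be a fixed pure state orthogonal to $\mathbb C^{r+1}$. In case (a), $\Omega$ has weight zero below and is not needed.

**Product States.** For $1\le j\le r$ and $\mathbf s\in[-1,1]^j$, let $\Pi(\mathbf s)$ be the product over the sites of
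$$
(1-p_1)\Omega+\sum_{l=1}^j\Big[(p_l-p_{l+1}-x_l)U_l+x_lR_{l+1}\Big]+p_{j+1}R_{j+1},\qquad x_l=\theta_l(1+s_l\xi_l).\tag{9}
$$
This is a convex combination of states, and the coefficient of $U_l$ is at least $p_l/2$. The state $\Pi(\mathbf s)$ is determined by $\mathcal F_j$.

For $\mathbf s\in[-1,1]^r$, define $\Pi^*(\mathbf s)$ by replacing the last term of (9) with $p_{r+1}U_{r+\zeta}$. The target is
$$\pi=\Pi^*(1,\dots,1).$$
Its factors live in dimension $r+1$ in case (a) and $r+2$ in case (b). After embedding them in $\mathbb C^d$, we have $\pi\in\mathcal M_k$.

All these states are diagonal in one product basis, so we can treat them as probability distributions. A *descendant* of $\Pi(\mathbf s)$ is a state $\Pi(\mathbf s')$ or $\Pi^*(\mathbf s')$ such that $\mathbf s$ is a prefix of $\mathbf s'$. If the last parameter of $\mathbf s$ avoids the endpoints, descendants differ from $\Pi(\mathbf s)$ by a small relative amount.

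**Lemma 4.2.** *Let $\Pi=\Pi(s_1,\dots,s_j)$ with $|s_j|\le1-h^{-2}$. Every descendant $\Pi'$ satisfies*
$$\operatorname{tr}\big(|\Pi'-\Pi|-h^{-2}\Pi\big)_+\le2^{-h}.$$

*Proof.* At each site, the two distributions differ by redistributing mass $p_{j+1}$ among $u_j,\dots,u_{r+1}$. Under $\Pi$, each of these outcomes has probability at least $\theta_j/(rh^2)$.

Write the likelihood ratio as $\Phi=\prod_i(1+Z_i)$, and take expectations under $\Pi$. The $Z_i$ are independent and centered, with $\mathbb E|Z_i|\le2p_{j+1}$. By (8),
$$|Z_i|\le\frac{rh^2p_{j+1}}{\theta_j}=\frac{rh^{-6}}{np_{j+1}}\le rh^{-8},\qquad\sum_i\mathbb EZ_i^2\le2rh^{-6}.$$
For $w=\pm h^3$, Taylor's theorem gives $(1+Z_i)^w\le1+wZ_i+2w^2Z_i^2$. Hence $\mathbb E\Phi^{\pm h^3}\le e^{4r}$. Considering the cases $\Phi>1+h^{-2}$ and $\Phi<1-h^{-2}$ separately,
$$\big(|\Phi-1|-h^{-2}\big)_+\le\big(\Phi^{h^3}+\Phi^{-h^3}\big)(1+h^{-2})^{1-h^3}.$$
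The right side has expectation at most $2e^{4r+1-h}\le2^{-h}$. ∎

### 4.3 The Contaminated State

For a signed measure, $\|\cdot\|$ denotes the total mass of its absolute value.

**Lemma 4.3 (Chebyshev Extrapolation).** *There is a finitely supported signed measure $\nu$ on $[-1+h^{-2},1-h^{-2}]$ with $\|\nu\|\le4$, such that $\int P\,d\nu=P(1)$ for every polynomial $P$ of degree at most $h$.*

*Proof.* Take the nodes $(1-h^{-2})\cos(l\pi/h)$ for $0\le l\le h$. Give each node the value at $1$ of its Lagrange polynomial, which has sign $(-1)^l$. Let $\mathsf T_h$ be the Chebyshev polynomial of degree $h$. Then $\mathsf T_h(s/(1-h^{-2}))$ equals $(-1)^l$ at node $l$, and so
$$\|\nu\|=\mathsf T_h\big(1/(1-h^{-2})\big)\le\mathsf T_h(\cosh(2/h))=\cosh2<4.\qquad∎$$

Set $\gamma=1/(rh)$, and define
$$\mu=(1-\gamma)(\delta_1-\nu),\qquad\omega=(1-\gamma)\nu+\gamma|\nu|/\|\nu\| .$$
The measure $\mu$ annihilates polynomials of degree at most $h$, and $\|\mu\|\le5$. The measure $\omega$ has total mass one, and $\|\omega\|\le4$.

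Define $\Sigma(\mathbf s)=\Pi^*(\mathbf s)$ for $\mathbf s$ of length $r$. For shorter $\mathbf s$, including the empty sequence, define recursively
$$\Sigma(\mathbf s)=\int\Pi(\mathbf s,s)\,\omega(ds)+\int\Sigma(\mathbf s,s)\,\mu(ds).\tag{10}$$
Call the sum of the absolute values of the coefficients of a linear combination its *weight*. By induction, $\Sigma(\mathbf s)$ is a linear combination of our product states, with deterministic coefficients summing to one and weight at most $L:=2\cdot5^r$. For nonempty $\mathbf s$, all these states are descendants of $\Pi(\mathbf s)$.

Let $\Sigma=\Sigma(\emptyset)$. Despite its signed coefficients, it is very close to a state.

**Proposition 4.4.** *For every value of the hidden data, there is a state $\rho=(1-\epsilon)\pi+\epsilon\sigma$, with $\sigma$ a state and $\epsilon\le1/h$, such that $\|\rho-\Sigma\|_1\le h2^{-h}$.*

*Proof.* Rearrange (10) as $\Sigma(\mathbf s)=(1-\gamma)\Sigma(\mathbf s,1)+W(\mathbf s)$, where
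$$
W(\mathbf s)=\frac{\gamma}{\|\nu\|}\int\Pi(\mathbf s,s)\,|\nu|(ds)-(1-\gamma)\int\big[\Sigma(\mathbf s,s)-\Pi(\mathbf s,s)\big]\,\nu(ds).
$$
For $s$ in the support of $\nu$, Lemma 4.2 gives
$$|\Sigma(\mathbf s,s)-\Pi(\mathbf s,s)|\preceq Lh^{-2}\,\Pi(\mathbf s,s)+B_s,$$
where $B_s\succeq0$ is diagonal and $\operatorname{tr}B_s\le L2^{-h}$. Since $h\ge8rL$, we have $Lh^{-2}\le\gamma/\|\nu\|$. The first integral in $W(\mathbf s)$ thus absorbs everything except the terms $B_s$, and $\operatorname{tr}W(\mathbf s)_-\le4L2^{-h}$.

Unroll the recursion along the all-ones sequence. This gives $\Sigma=(1-\epsilon)\pi+W$, where
$$\epsilon=1-(1-\gamma)^r\le1/h,\qquad\operatorname{tr}W=\epsilon,\qquad\operatorname{tr}W_-\le4rL2^{-h}.$$
Take $\sigma=W_+/\operatorname{tr}W_+$. Then $\|\rho-\Sigma\|_1\le2\operatorname{tr}W_-\le h2^{-h}$. ∎

This random state $\rho$ is the hard input. It always has $\mathrm{opt}\le1/h$.

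### 4.4 Each Round Reveals One Layer

Expanding (10) completely gives $\Sigma=T_1+\dots+T_{r+1}$, where
$$
T_j=\int\Pi(s_1,\dots,s_j)\,d\big(\mu^{\otimes(j-1)}\otimes\omega\big)\quad(j\le r),\qquad T_{r+1}=\int\Pi^*(\mathbf s)\,d\mu^{\otimes r}.
$$
For $1\le j\le r$, put $\Sigma_j=T_1+\dots+T_j$. This operator has trace one and is determined by $\mathcal F_j$. Every term of $\Sigma-\Sigma_j$ integrates the variable $s_j$ against $\mu$.

**Proposition 4.5.** *Fix $j\in[r]$, a value of $\mathcal F_{j-1}$, and a POVM $M$ on $t$ copies. Then*
$$\mathbb E\big[\,\|M(\rho^{\otimes t})-M(\Sigma_j^{\otimes t})\|_1\ \big|\ \mathcal F_{j-1}\big]\le2^{-h/2}.$$

*Proof.* All expectations are conditional on $\mathcal F_{j-1}$.

*Step 1: Reduction to one parameter.* By telescoping, $\|\rho^{\otimes t}-\Sigma^{\otimes t}\|_1\le tL^th2^{-h}$, and
$$\Sigma^{\otimes t}-\Sigma_j^{\otimes t}=\sum_{a=1}^t\Sigma^{\otimes(a-1)}\otimes(\Sigma-\Sigma_j)\otimes\Sigma_j^{\otimes(t-a)} .$$
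Up to the order of the copies, this is a combination of weight at most $tL^t$ of operators
$$Q=\int\Pi_s\,\mu(ds)\ \otimes\ \Pi'.$$
Here $\Pi_s$ is one of our product states, with $s_j=s$ and all other parameters fixed. The state $\Pi'$ is a tensor product of $t-1$ of our product states with fixed parameters. We will show that $\mathbb E\|M(Q)\|_1=O(2^{-h})$. The total error is then $O(tL^th2^{-h})\le2^{-h/2}$, because $t\le\sqrt h$.

*Step 2: The hypotheses of Lemma 4.1.* At each site, $\Pi_s$ has the form $A+s\xi_jD$, where $D=\theta_j(R_{j+1}-U_j)$ and the pair $(A,D)$ is independent of $\xi_j$. The state $R_j$ is fixed by the conditioning. Its support has dimension $m=r+2-j\in[2,r+1]$, and $u_j$ is Haar-random in that support. From (9) and $R_j=\frac1mU_j+\frac{m-1}mR_{j+1}$, we get
$$
A\succeq\tfrac12p_jU_j+\theta_jR_{j+1}\succeq\tfrac14p_jU_j+\theta_jR_j,\qquad-\kappa R_j\preceq D\preceq\kappa R_j,\quad\kappa=(r+1)\theta_j .
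$$

Fix $F\succeq0$ with $\operatorname{tr}(FR_j)>0$. Let $v$ be a top unit eigenvector of its compression to the support of $R_j$. Then $\operatorname{tr}(FU_j)\ge\operatorname{tr}(FR_j)\,|v^\dagger u_j|^2$. The variable $|v^\dagger u_j|^2$ has density $(m-1)(1-x)^{m-2}\le r$ on $[0,1]$. Hence
$$
\mathbb E\,\frac{\operatorname{tr}(FR_j)}{\operatorname{tr}(FA)}\le\int_0^1\frac{r\,dx}{p_jx/4+\theta_j}\le\frac{4r\ln n}{p_j}=:\Gamma .
$$
By (8), $n\kappa^2\Gamma\le4(r+1)^3h^{-2}\ln n\le1$. Lemma 4.1 therefore applies to $\Pi_s$ on any fixed subset of the sites.

*Step 3: The other copies.* Let $q=1-(1-p_1)^{t-1}\le(t-1)p_1$, with $q=0$ when $t=1$. At site $i$, the $t-1$ factors of $\Pi'$ together form a state
$$(1-q)\,\Omega^{\otimes(t-1)}+q\,\tau_i,$$
where the state $\tau_i$ depends only on the hidden data at site $i$. Let $X$ contain each site independently with probability $q$, independently of the data. Then $\Pi'=\mathbb E_X\Pi'_X$, where $\Pi'_X$ equals $\tau_i$ on $X$ and $\Omega^{\otimes(t-1)}$ elsewhere. By convexity, we may move the average over $X$ outside the norm.

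Condition on $X$ and on all the data at its sites. This fixes $\Pi_X'$. The coefficient of $s^\ell$ in $\Pi_s\otimes\Pi'_X$ is
$$\sum_{a+b=\ell}\ \sum_{S\subseteq X,\,|S|=a}\pm\,C_b\otimes\big(D_S\otimes A_{X\setminus S}\otimes\Pi'_X\big),$$
where $C_b$ is the coefficient of $s^b$ on the sites outside $X$. The operator in parentheses is fixed and Hermitian, with trace norm $(2\theta_j)^a$. It is therefore a combination of fixed states with that weight.

Supplying a fixed state to part of $M$ defines a fixed POVM on the remaining sites. By Lemma 4.1, applying $M$ to each summand gives expected $\ell_1$ norm at most $(2\theta_j)^a/\sqrt{b!}$. We have $\mathbb E\binom{|X|}a\le(nq)^a/a!$, and $2nq\theta_j\le1$ by (8). So the whole coefficient contributes at most $\sum_{a+b=\ell}1/(a!\sqrt{b!})$.

Finally, $\int s^\ell d\mu$ vanishes for $\ell\le h$ and always has absolute value at most $5$. Thus
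$$
\mathbb E\|M(Q)\|_1\le5\sum_{a+b>h}\frac1{a!\sqrt{b!}}\le5\cdot2^{-h}\sum_{a,b\ge0}\frac{2^{a+b}}{a!\sqrt{b!}}=O(2^{-h}).\qquad∎
$$

### 4.5 Putting Everything Together

*Proof of Theorem 1.5.* Fix an algorithm. It performs at most $2^{h/4}$ POVMs, each of which we regard as acting on exactly $t$ copies by padding with the identity.

Consider an *ideal execution*, in which each POVM $M$ of round $j$ is answered by a fresh sample from the normalized positive part of $M(\Sigma_j^{\otimes t})$. If $P$ is a probability vector and the entries of $x$ sum to one, then $\|x_-\|_1\le\frac12\|x-P\|_1$. Consequently,
$$d_{\rm TV}\big(P,\ x_+/\|x_+\|_1\big)\le\|x-P\|_1.\tag{11}$$

In the ideal execution, the transcript before round $j$ is a function of $\mathcal F_{j-1}$ and independent randomness. Conditioning on it fixes the POVMs of round $j$ and does not change the law of the hidden data given $\mathcal F_{j-1}$. Proposition 4.5 therefore applies to each of these POVMs.

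Couple the real execution to the ideal one outcome by outcome, using a maximal coupling for as long as they agree. By (11) and a union bound, they disagree with probability at most $2^{h/4}\cdot2^{-h/2}=2^{-h/4}$. The ideal output and $\mathcal F_r$ are jointly independent of the bits $\zeta$.

We now give a test that separates $\pi$ from the output. At each site with $\xi_1=\dots=\xi_r=-1$, measure the projector $U_{r+1}$. Let $Y$ be the set of sites where it accepts. The test accepts if $|Y|\ge h$ and $\zeta=1$ at every site of $Y$.

On the ideal output, $Y$ is independent of the bits $\zeta$. The test therefore accepts with probability at most $2^{-h}$, averaged over all the randomness.

On $\pi$, every measured site has $x_1=\dots=x_r=0$, so its projector accepts with probability exactly $\zeta p_{r+1}$. Thus $\zeta=1$ throughout $Y$. Averaged over the hidden data, $|Y|$ is binomial with mean $2^{-r-1}h^2\ge8h$. By a Chernoff bound, the test accepts with probability at least $1-e^{-h}$.

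Combining these bounds with the coupling, the real output satisfies
$$\mathbb E\big[1-d_{\rm tr}(\hat\rho,\pi)\big]\le e^{-h}+2^{-h}+2^{-h/4}\le2\cdot2^{-h/4}.$$
By Markov's inequality, $d_{\rm tr}(\hat\rho,\pi)\ge1-1/h$ except with probability $2h\,2^{-h/4}\le2^{-h/5}$. The same bound holds for some fixed value of the hidden data. Since $d_{\rm tr}(\rho,\pi)\le1/h$, the theorem follows. ∎
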